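# On the Exponent of Random Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** $RandomSelect(L,n,a)$ asks for $L$ secret $GF(2)$-linear functions $f_1,\ldots,f_L:\{0,1\}^n\to\{0,1\}^a$, given pairs $(u,f_l(u))$ with a random input $u$ and a hidden random index $l$. Krause and Hamann attacked this problem through a linear system with $O(n^L)$ unknowns and conjectured that the cost of solving such a system is unavoidable. We lower the exponent from $L$ to $O(\log L)$ for long outputs. If all differences of the secret functions have rank at least $r\ge c\log(nL)$, where $c$ is an absolute constant, our algorithm provably recovers them in time $(n+a)^{O((n/r)\log L)}$. For random functions and $n,a\ge c\log(nL)$, the exponent is $O(1+\log L/\log(1+a/n))$. In particular, the conjecture fails for $a=n$. Assuming that low-noise LPN is hard, we also show that short outputs behave differently. Random instances need time $n^{\Omega(L)}$ for all constants $a\le L$. They need superpolynomial time if $L=(\log n)^{\omega(1)}$ and both $a$ and $L$ are at most a small power of $n$.

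**Keywords:** Lightweight Cryptography, Algebraic Attacks, Mixtures of Subspaces, Learning Parity with Noise

## 1 Introduction

Linear functions over $GF(2)$ are cheap enough for RFID tags, but Gaussian elimination learns them from a few observations. Lightweight authentication protocols have used two remedies. The HB family [10] adds noise to the output and relies on the Learning Parity with Noise (LPN) problem. Protocols such as those in [13] store $L$ linear functions and answer each challenge with a randomly selected one.

Krause and Hamann [12] isolated the learning problem behind the second remedy. In $RandomSelect(L,n,a)$, the learner receives examples $(u,f_l(u))$, where $u\in\{0,1\}^n$ and the hidden index $l$ are independent and uniform. It has to output the linear functions $f_1,\ldots,f_L:\{0,1\}^n\to\{0,1\}^a$ in some order.

The main result of [12] is an algorithm which linearizes equations of degree $L$ and solves a system with $O(n^L)$ unknowns. It is analyzed for random functions and $a\ge\log n+4\log L+O(1)$, and the full rank of the system is supported by experiments. The authors conjecture that solving a system of this size is a lower bound for the problem, and they derive parameter recommendations from this.

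Our main result (Theorem 2 and Corollary 1) is an algorithm whose degree decreases as the outputs get longer. Its analysis uses no heuristic assumption.

- If all differences $f_l+f_{l'}$ have rank at least $r\ge c\log(nL)$, degree $O((n/r)\log L)$ suffices.
- For random functions and $n,a\ge c\log(nL)$, degree $O(1+\log L/\log(1+a/n))$ suffices. The running time is thus $n^{O(\log L)}$ for $a=\Theta(n)$. It is polynomial in $n+a$ if $a\ge nL^{\gamma}$ for a constant $\gamma>0$.
- For random functions, $a=n$ and fixed $L$, the number of unknowns drops from $\Theta(n^L)$ to $O(n^{\lfloor\log L\rfloor+1})$. This refutes the conjecture for $a=n$.

We then show that a condition on the output length is needed, provided that LPN in dimension $k$ with noise rate $k^{-\delta}$ is hard for polynomial-size circuits. These lower bounds hold for random functions.

- For constants $a\le L$, efficient learners need $\Omega(n^{\delta L/5})$ examples, and $\Omega(n^{\delta L})$ if $a=1$ (Theorem 4).
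- For $a,L\le n^{\delta/8}$ and $L=(\log n)^{\omega(1)}$, no polynomial number of examples can be efficiently distinguished from random pairs. For $a=O(\log n)$, which includes the output length chosen in [12], a sufficiently large polylogarithmic $L$ is enough (Corollary 2).

Linearization in a degree equal to the number of alternatives is also the method of Arora and Ge [3]. The work closest to our algorithm is that of Chen, De, and Vijayaraghavan [6], who build on [5]. They learn a mixture of two nested subspaces with weights at least $1/100$ by using monomials to amplify the gap between the dimensions. To our knowledge, the same lifting underlies the algebraic attack, credited to Raz, on the Learning Subspace with Noise problem [8, 7]. We take the lifting, and the use of a rank bound from [11], from this line of work. Our addition is a test on sums of examples. It recovers all $L$ subspaces in degree logarithmic in $L$, although none of them is smaller than another.

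Our reductions apply random affine maps to batches of LPN samples. This idea, and the kind of perturbation argument used for Theorem 4, appear in the work of Golowich, Moitra, and Rohatgi [9], who build on [2]. Their target distributions are close to uniform and have full support. Random selection produces a distribution supported on a union of subspaces, which requires different maps. We know of no earlier reduction from LPN to $RandomSelect$.

Section 2 describes the algorithm, and sections 3 and 4 analyze it. Section 5 evaluates it on the parameters recommended in [12]. Section 6 contains the lower bounds, whose longer proofs are given in appendix A. Section 7 lists what remains open.

## 2 The Approach

We fix $n,a\ge1$ and $L\ge2$ and write $[L]=\{1,\ldots,L\}$. Vectors, matrices and polynomials are over $GF(2)$, and $\log$ has base 2. *Random functions* are independent and uniformly distributed linear functions. Let
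$$V_l=\{(u,f_l(u))\mid u\in\{0,1\}^n\},\qquad X=V_1\cup\dots\cup V_L\subseteq\{0,1\}^{n+a}.$$
An example with index $l$ is a uniform element of $V_l$. As in [12], we put $\Phi(n,d)=\sum_{i=0}^d\binom ni$.

**Definition 1.** *For $x\in\{0,1\}^{n+a}$, let $\varphi_d(x)$ be the vector of the values at $x$ of all $\Phi(n+a,d)$ multilinear monomials of degree at most $d$. For $S\subseteq\{0,1\}^{n+a}$, let*
$$h_d(S)=\dim\operatorname{span}\varphi_d(S),\qquad cl_d(S)=\{x\mid\varphi_d(x)\in\operatorname{span}\varphi_d(S)\}.$$
*We call $cl_d(S)$ the closure of $S$.*

By duality, $x\notin cl_d(S)$ if and only if some polynomial of degree at most $d$ vanishes on $S$ but not at $x$. Moreover, $h_d(S)$ is the dimension of the space of restrictions of such polynomials to $S$. The restrictions to $V_l$ are exactly the polynomials of degree at most $d$ in $u$, so $h_d(V_l)=\Phi(n,d)$. Consequently, every union $X'$ of some of the $V_l$ satisfies
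$$h_d(cl_d(X'))=h_d(X')\le L\,\Phi(n,d).\tag{1}$$

For $d<L$, the closure of $X$ may be much larger than $X$. It can nevertheless tell whether two examples belong together. The sum of two examples with the same index lies in $X$. We will see that the sum of two examples with different indices rarely lies even in $cl_d(X)$.

Given a degree $d\ge1$ and an error parameter $0<\varepsilon<1$, let
$$m_1=\left\lceil2^dL\left(\Phi(n,d)+\ln\tfrac L\varepsilon\right)\right\rceil,\qquad m_2=\left\lceil2L\left(n+\ln\tfrac L\varepsilon\right)\right\rceil,\qquad s=\left\lceil\log\tfrac{Lm_2}{\varepsilon}\right\rceil.$$
Note that $s>2\log L$ and $s=O(\log(nL/\varepsilon))$. The algorithm has three steps.

1. Draw $m_1$ examples and compute a basis of the span $W$ of their images under $\varphi_d$.
2. Draw $m_2$ new examples. As long as some of them remain, take the first remaining one, $x$, and remove as one class all remaining $x'$ with $\varphi_d(x+x')\in W$.
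3. For each class, output a linear function consistent with it.

Step 1 is Gaussian elimination with $\Phi(n+a,d)$ unknowns. We abort if more than $L$ classes arise. The total cost is then
$$O\left((m_1+Lm_2)\,\Phi(n+a,d)^2\right)\tag{2}$$
operations over $GF(2)$.

## 3 On Computing the Closure

We do not need the system in step 1 to have full rank. It only has to reach the largest rank that valid examples allow.

**Theorem 1** *For arbitrary $f_1,\ldots,f_L$, step 1 yields $W=\operatorname{span}\varphi_d(X)$ with probability at least $1-\varepsilon$.*

**Proof:** Suppose that the images of the examples with index $l$ do not span $\operatorname{span}\varphi_d(V_l)$. Then some nonzero multilinear polynomial $g(u)$ of degree at most $d$ vanishes on all their inputs.

A fixed such $g$ is nonzero on at least a $2^{-d}$ fraction of $\{0,1\}^n$, by the minimum distance of Reed–Muller codes [14]. Each example therefore has index $l$ and satisfies $g(u)=1$ with probability at least $2^{-d}/L$. A union bound over $l$ and $g$ bounds the failure probability by
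$$L\cdot2^{\Phi(n,d)}\cdot e^{-m_1/(2^dL)}\le\varepsilon.\qquad\square$$

## 4 On Computing the Secret Functions from the Closure

Some condition on the functions is necessary. For $n=a=2$, identify $\{0,1\}^2$ with $GF(4)$. The families $\{u\mapsto cu\}_{c\in GF(4)}$ and $\{u\mapsto cu^2\}_{c\in GF(4)}$ are different, but they generate the same distribution of examples. Our main theorem gives two sufficient conditions.

**Theorem 2** *a) Let $f_1,\ldots,f_L$ be arbitrary linear functions with $\operatorname{rank}(f_l+f_{l'})\ge r\ge s$ for all $l\ne l'$. If*
$$\Phi(n+r-s,\,d)>L\,\Phi(n,d),\tag{3}$$
*then the algorithm outputs $f_1,\ldots,f_L$ with probability at least $1-3\varepsilon$.*

*b) Let $f_1,\ldots,f_L$ be random functions, $s\le\min\{n,a\}$ and $d\ge3$. If*
$$\Phi(n+a-s,\,d-2)>L\,\Phi(n,d-2),\tag{4}$$
*then the algorithm outputs $f_1,\ldots,f_L$ with probability at least $1-8\varepsilon$ over the functions and the examples.*

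**Proof:** We use the following result of Keevash and Sudakov [11] (see also [4]).

**Lemma 2.1** *If $t\ge0$ is an integer and $|S|\ge2^t$, then $h_d(S)\ge\Phi(t,d)$.* $\square$

The next lemma bounds the error of the test in step 2.

**Lemma 2.2** *Let $l\ne l'$, and let $x\in V_l$ and $x'\in V_{l'}$ be independent and uniform. Then $\Pr[x+x'\in cl_d(X)]$ is at most $2^{-s}$ in case a) and at most $6\cdot2^{-s}$ in case b).*

**Proof of Lemma 2.2:** a) By (1), (3) and Lemma 2.1, the set $cl_d(X)$ has fewer than $2^{n+r-s}$ elements. The sum $x+x'$ is uniform on $V_l+V_{l'}$. As $V_l\cap V_{l'}$ is isomorphic to the kernel of $f_l+f_{l'}$, the space $V_l+V_{l'}$ has dimension $n+\operatorname{rank}(f_l+f_{l'})\ge n+r$. The claim follows.

b) Write $y=x+x'=(u+u',\,f_l(u)+f_{l'}(u'))$, and let $X'$ be the union of the $V_j$ with $j\ne l,l'$. Suppose that $y$ lies outside $V_l$, $V_{l'}$ and $cl_{d-2}(X')$. Then there are a linear form vanishing on $V_l$, a linear form vanishing on $V_{l'}$, and a polynomial of degree at most $d-2$ vanishing on $X'$, all of which equal 1 at $y$. Their product shows that $y\notin cl_d(X)$. It remains to bound the three exceptional events.

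We have $y\in V_l$ if and only if $f_l(u')=f_{l'}(u')$. This has probability at most $2^{-n}+2^{-a}\le2\cdot2^{-s}$, and the same bound holds for $V_{l'}$.

By (1), (4) and Lemma 2.1, $cl_{d-2}(X')$ contains less than a $2^{-s}$ fraction of $\{0,1\}^{n+a}$. The point $y$ is independent of $X'$. Its first component is uniform. Its second component is uniform given $(u,u')$, unless $u=u'=0$. Hence $\Pr[y\in cl_{d-2}(X')]\le2^{-s}+2^{-2n}\le2\cdot2^{-s}$. $\square$

By Theorem 1, except with probability $\varepsilon$, the test in step 2 decides whether $x+x'\in cl_d(X)$. It then accepts every pair with equal indices.

Fix the hidden indices of the $m_2$ new examples, and call an example a *leader* if it is the first one with its index. At most $Lm_2$ pairs consist of a leader and an example with a different index, and $Lm_22^{-s}\le\varepsilon$. By Lemma 2.2, none of these pairs has its sum in $cl_d(X)$, except with probability $\varepsilon$ in case a) and $6\varepsilon$ in case b). By induction, each round of step 2 then picks a leader and removes exactly the examples with its index.

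Finally, for fixed $l$ and a nonzero linear form $g$, an example has index $l$ and satisfies $g(u)=1$ with probability $1/(2L)$. So, except with probability $L2^ne^{-m_2/(2L)}\le\varepsilon$, the inputs belonging to each index span $\{0,1\}^n$. Step 3 then returns the secret functions. $\square$

We now make the degree explicit.

**Corollary 1** *Let $\varepsilon$ be constant. The following degrees satisfy the conditions of Theorem 2 and give running time $(n+a)^{O(d)}$.*

*a) For differences of rank at least $r\ge2s$, take $d=\lfloor4(n/r)\log L\rfloor+1$.*

*b) For random functions with $a\ge2s$ and $n\ge s$, take $d=\lfloor\log L/\log(1+\frac a{4n})\rfloor+3$.*

*c) For fixed $L$, fixed $0<\alpha\le1$, differences of rank at least $(\alpha-o(1))n$ and large $n$, take any fixed $d$ with $(1+\alpha)^d>L$.*

**Proof:** Let $1\le d\le n\le i$. We have $(i+1-d)\Phi(i,d-1)\ge(i+1-d)\binom i{d-1}=d\binom id$. Adding $d\,\Phi(i,d-1)$ gives $(i+1)\Phi(i,d-1)\ge d\,\Phi(i,d)$. Hence
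$$\Phi(i+1,d)=\Phi(i,d)+\Phi(i,d-1)\ge\frac{i+1+d}{i+1}\,\Phi(i,d).$$
Multiplying these inequalities for $n\le i<n'$ yields
$$\frac{\Phi(n',d)}{\Phi(n,d)}\ge\prod_{j=1}^d\frac{n'+j}{n+j}\ge\left(1+\frac{n'-n}{2n}\right)^d.\tag{5}$$

In a), $r>4\log L$ implies $d\le n$. For $n'=n+r-s$, the ratio (5) is at least $(1+\frac r{4n})^d\ge2^{dr/(4n)}>L$.

In b), we have $\log(1+\frac a{4n})\ge\min\{1,\frac a{4n}\}\ge\frac s{2n}>\frac{\log L}n$, so $d-2\le n$. For $n'=n+a-s$ and degree $d-2$, the ratio (5) is at least $(1+\frac a{4n})^{d-2}>L$.

In c), $\Phi(n+r-s,d)/\Phi(n,d)\ge(1+\alpha)^d-o(1)$.

Each of (3) and (4) implies $L<\Phi(n+a,d)$, so the time bound follows from (2). $\square$

For $a\le n$, random functions satisfy the rank condition with $r$ close to $a$. Indeed, $\{0,1\}^a$ has at most $4\cdot2^{j(a-j)}$ subspaces of dimension $j$. Each lies in the left kernel of a random $(a\times n)$-matrix with probability $2^{-jn}$. Therefore
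$$\Pr[\operatorname{rank}(f_l+f_{l'})\le a-j]\le4\cdot2^{-j^2}.\tag{6}$$

For $a=n$ and fixed $L$, part c) thus applies with probability $1-o(1)$ and $d=\lfloor\log L\rfloor+1$. By (2), the running time is $O(n^{3\lfloor\log L\rfloor+3})$. For $L\ge16$, this is asymptotically smaller even than the number of unknowns in [12].

The proof of Theorem 2 a) only needs $\dim V_l=n$ and $\dim(V_l+V_{l'})\ge n+r$. If step 3 outputs the span of each class, the algorithm therefore learns arbitrary subspaces with these properties. This is the problem of learning unions of linear subspaces, which dominates the attack on the $(n,k,L)^+$-protocol described in [12, appendix B].

## 5 Concrete Parameters

The discussion in [12] recommends $(n,L)=(128,8)$ and $(n,L)=(256,6)$ without fixing $a$. Table 1 evaluates Theorem 2 a) for these choices with random functions and $a=n$. We take $\varepsilon=2^{-7}$, which gives $s=22$ in both cases, and $r=n-4$. Condition (3) holds because
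$$\binom{230}{4}=113{,}582{,}855>88{,}141{,}064=8\,\Phi(128,4),$$
$$\binom{486}{3}=19{,}013{,}940>16{,}778{,}502=6\,\Phi(256,3).$$
Together with (6), this gives a success probability above $0.97$.

| $n=a$ | $L$ | Unknowns in [12] | Degree $d$ | Unknowns here | Examples here |
|---|---|---|---|---|---|
| 128 | 8 | $>2^{40.3}$ | 4 | $<2^{27.5}$ | $<2^{31}$ |
| 256 | 6 | $>2^{38.4}$ | 3 | $<2^{24.5}$ | $<2^{28}$ |

**Table 1.** Sizes of the linear systems. The system in [12] has at least $\binom nL$ unknowns. All entries are calculated from the formulas, not measured.

## 6 On the Hardness for Short Outputs

An $LPN(k,\eta)$ sample is a pair $(v,\langle v,\xi\rangle+e)$. Here $\xi\in\{0,1\}^k$ is a uniform secret shared by all samples, $v$ is uniform, and $e$ equals 1 with probability $\eta$. For $0<\delta<1$, we use the following low-noise assumption. Noise rate about $k^{-1/2}$ is the regime of Alekhnovich [1].

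**Definition 2.** *The assumption $LPN_\delta$ says that polynomial-size circuits distinguish $LPN(k,k^{-\delta})$ samples from uniform pairs only with advantage $o(1)$.*

It suffices to show that examples for random functions are hard to distinguish from uniform pairs $(u,w)$. Indeed, suppose that a learner succeeds with probability $2/3$, and let $g$ be the first output bit of the first function it returns. If the learner is correct, the first bit of $w$ in a fresh example equals $g(u)$ with probability at least $\frac12+\frac1{2L}$. For uniform pairs, this probability is $\frac12$. So $O(L^2)$ further examples give a distinguisher with constant advantage.

We view $y\in\{0,1\}^{aL}$ as $L$ blocks $y_1,\ldots,y_L\in\{0,1\}^a$ and denote the number of zero blocks by $\zeta(y)$. Let $\mu$ be the distribution in which one uniformly chosen block is set to zero and the other blocks are uniform. With $q=2^a$, the law of $\zeta$ under $\mu$ is
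$$p_j=\binom{L-1}{j-1}q^{1-j}\left(1-\tfrac1q\right)^{L-j},\qquad j\in[L].$$
From now on, $e\in\{0,1\}^{aL}$ has independent bits which equal 1 with probability $\eta$, and $|e|$ is its Hamming weight. Note that $\Pr[|e|\ge i]\le(aL\eta)^i$.

**Definition 3.** *An $(\eta,\varepsilon)$-selector is a random invertible affine map $A$ of $\{0,1\}^{aL}$, independent of $e$, such that the law of $\zeta(A(e))$ has statistical distance at most $\varepsilon$ from $p$.*

**Theorem 3** *Let $n\ge aL(k+1)$, and suppose that an $(\eta,\varepsilon)$-selector exists. If a circuit of size $S$ distinguishes $m$ examples for random functions from uniform pairs with advantage $\beta$, then a circuit of size $S+m\cdot n^{O(1)}$ distinguishes $LPN(k,\eta)$ samples from uniform pairs with advantage at least $\beta-m\varepsilon-2^{aL-n}$.*

**Proof:** Follow the selector by an independent uniform invertible linear map on each block and by a uniform permutation of the blocks. The group of these maps is transitive on the vectors with a given value of $\zeta$, and it preserves $\mu$. We may therefore assume that $A(e)$ is within distance $\varepsilon$ of $\mu$.

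To produce one example, take $aL$ fresh samples, written as a matrix $M$ and a vector $b=M\xi+e$. Draw a fresh map $A$, with linear part $B$, and a uniform $w\in\{0,1\}^a$. Put
$$Y=BM,\qquad v=A(b)+(w,\ldots,w),\qquad u=(Y,v,v'),$$
where $v'$ consists of $n-aL(k+1)$ uniform bits. Define linear functions by $f_l(Y,v,v')=v_l+(Y\xi)_l$. Then
$$y:=(w+f_l(u))_{l\in[L]}=A(b)+BM\xi=A(e).$$
As $B$ is invertible, $(Y,v',w)$ is uniform and independent of $(A,e)$.

The map $(u,w)\mapsto(Y,v',w,y)$ is a linear bijection which sends $V_l$ onto the subspace $y_l=0$. For a genuine example, $(Y,v',w)$ is therefore uniform, and $y$ is independent of it with law $\mu$. Hence, for every $\xi$, our pairs are independent and each is within distance $\varepsilon$ of a genuine example.

The $(aL\times n)$-matrix formed by $f_1,\ldots,f_L$ has full row rank. Multiply all inputs $u$ by one uniform invertible $(n\times n)$-matrix. The secret matrix then becomes a uniform matrix of full row rank, which is within distance $2^{aL-n}$ of a uniform matrix.

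If $(M,b)$ is uniform instead, the same procedure outputs independent uniform pairs. Running the given circuit on its output thus achieves the stated advantage. By averaging, we can fix all random choices of the procedure, which gives a circuit of the stated size. $\square$

It remains to construct selectors whose error is a high power of $\eta$. For constant parameters, they come from error-correcting codes.

**Theorem 4** *Assume $LPN_\delta$, and fix $a\ge1$ and $L\ge2$. Let $\Delta$ be the largest minimum distance of a binary linear code of length $a+L-1$ and dimension $a$. Then no polynomial-time algorithm solves $RandomSelect(L,n,a)$ for random functions with probability $2/3$ from $o(n^{\delta\Delta})$ examples. In particular, no algorithm does so in time $o(n^{\delta\Delta})$. Moreover, $\Delta=L$ for $a=1$, and $\Delta\ge L/5$ for $a\le L$.*

**Proof:** See appendix A.

If $LPN_\delta$ holds for all $\delta<1$, this determines the exponent of the number of examples for $a=1$, because standard linearization needs only $O(n^L)$ of them. To see this, note that products of $L$ linear forms give $cl_L(X)=X$. So Theorem 1 with $d=L$ provides a membership test for $X$. The complement of $X$ is the affine subspace defined by the equations $w+f_l(u)=1$, $l\in[L]$. It contains $(0,1)$ and has density at least $2^{-L}$, so it can be found by testing $O(n)$ random points. At most $2^L$ linear forms are constant on it, and they include all $w+f_l(u)$. The multiplicity of a candidate $g$ among the $f_l$ equals $L\cdot\mathbb E[(-1)^{w+g(u)}]$, which can be estimated from further examples.

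For longer outputs, a selector has a harder task. It must nearly always produce a zero block, and it may only rarely produce a second one.

**Theorem 5** *Let $0<\delta<1$, let $n$ be sufficiently large in terms of $\delta$, and put $k=\lfloor\sqrt n\rfloor$. For an integer $J\ge1$, let*
$$t=J\lceil\log n\rceil,\qquad R=\min\left\{J,\left\lceil\frac{6a}{\delta\log n}\right\rceil\right\}.$$
*If $\log n\le a\le n^{\delta/8}$ and $2Jt^R\le L\le n^{\delta/8}$, then a $(k^{-\delta},\,4n^{-\delta J/5})$-selector exists.*

**Proof:** See appendix A.

**Corollary 2** *Assume $LPN_\delta$, let $a,L\le n^{\delta/8}$, and suppose that*

*a) $L=(\log n)^{\omega(1)}$, or*

*b) $a\le C\log n$ and $L\ge(\log n)^{3(R_0+1)}$, where $C\ge2$ is constant and $R_0=\lceil6C/\delta\rceil$.*

*Then polynomial-size circuits distinguish examples for random functions from uniform pairs only with advantage $o(1)$, and they cannot learn the functions with probability $2/3$.*

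*If $LPN_\delta$ holds even for circuits of size $2^{k^\gamma}$, where $\gamma>0$ is constant, then in case b) the same conclusions hold for circuits of size $2^{L^c}$, for some constant $c>0$.*

**Proof:** Deleting output bits turns random instances into random instances and uniform pairs into uniform pairs. So we may raise $a$ to $\lceil\log n\rceil$ if it is smaller. For large $n$, we have $aL(k+1)\le n$.

In case a), take $J=\lfloor\log L/(3\log\log n)\rfloor$. Then $2Jt^R\le(2t)^J\le(\log n)^{3J}\le L$.

In case b), take $J=\lfloor L^{1/(R_0+1)}/(2\lceil\log n\rceil)\rfloor$. Then $2Jt^R\le(2t)^{R_0+1}\le L$, and $J\ge L^{1/(2R_0+2)}$ for large $n$.

In both cases $J\to\infty$. The error in Theorem 5 is therefore $n^{-\omega(1)}$, and Theorem 3 gives the first claim.

For the second claim, let $c=\min\{\gamma,1/(2R_0+2)\}$. The number of examples is at most $2^J+O(L^2)=o(n^{\delta J/5})$. The resulting circuit for LPN has size $2^{L^c}n^{O(1)}\le2^{k^\gamma}$. $\square$

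## 7 Discussion

The security of random selection depends on the output length as well as on $n$ and $L$. For random functions with $a=\Theta(n)$, the exponent is $O(\log L)$, so doubling the number of keys raises our bound on it only by a constant. For constants $a\le L$, the exponent is $\Omega(L)$ under low-noise LPN. This confirms the conjecture of [12] in that range, up to a constant factor in the exponent.

We do not settle the intermediate range. The degrees in Corollary 1 a) and b) beat $L$ only when $r$ or $a$, respectively, exceeds a constant multiple of $(n\log L)/L$. For constant $L$ and $a=\Theta(\log n)$, we obtain neither a smaller exponent nor a lower bound. It is also open whether $a=\Theta(n)$ allows a running time polynomial in both $n$ and $L$. Finally, our lower bounds concern passive learners only and do not imply security against active attacks.

## A The Proofs of Theorems 4 and 5

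### A.1 The Proof of Theorem 4

Put $k=\lfloor n/(aL)\rfloor-1$ and $\eta=k^{-\delta}$. By Theorem 3, it suffices to construct a selector with error $(aL\eta)^\Delta=O(n^{-\delta\Delta})$ for large $n$.

Write a code of distance $\Delta$ in systematic form, so that $v\in\{0,1\}^a$ is encoded as $(v,\langle g_2,v\rangle,\ldots,\langle g_L,v\rangle)$. Fix a nonzero $c\in\{0,1\}^a$. For $z\in[L]$, define an affine map $A_z$ by
$$A_z(e)_l=\begin{cases}e_l&\text{if }l\le z,\\ e_l+(1+\langle g_l,e_1\rangle)\,c&\text{if }l>z.\end{cases}$$
It is block triangular and invertible, and $\zeta(A_z(0))=z$.

**Lemma 4.1** *If $A_z(e)$ has no zero block, then $|e|\ge\Delta$.*

**Proof of Lemma 4.1:** We have $e_1\ne0$. For each $l\ge2$ with $\langle g_l,e_1\rangle=1$, we have $e_l=A_z(e)_l\ne0$. Hence $|e|$ is at least the weight of the codeword encoding $e_1$. $\square$

Let $K$ be the stochastic $(L\times L)$-matrix whose row $z$ is the law of $\zeta(A_z(e))$, with the outcome 0 counted as $z$. As $\eta\to0$, it tends to the identity. For large $n$, it is therefore invertible, and the row vector $\pi=pK^{-1}$ tends to $p$. Since all $p_j$ are positive, the entries of $\pi$ are eventually positive. They sum to 1 because $K$ fixes the all-ones column.

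Choose $z$ according to $\pi$ and put $A=A_z$. As $\pi K=p$, the law of $\zeta(A(e))$ differs from $p$ by at most $\Pr[\zeta(A(e))=0]$. By Lemma 4.1, this is at most $(aL\eta)^\Delta$.

For $a=1$, the repetition code gives $\Delta=L$. In general, the Gilbert–Varshamov bound [14] gives $\Delta\ge D$ whenever $\Phi(a+L-2,D-2)<2^{L-1}$. For $a\le L$ and $D=\lceil L/5\rceil$, we have $D-2\le0.1\,(2L-2)$. The left side is then at most $2^{0.47(2L-2)}<2^{L-1}$, since the binary entropy of $0.1$ is below $0.47$. $\square$

### A.2 The Proof of Theorem 5

Put $\eta=k^{-\delta}$ and $\rho=n^{-\delta/5}$. For large $n$, we have $aL\eta\le\rho\le1/5$ and $q\ge n\ge2L$. In particular,
$$\Pr[|e|\ge i]\le\rho^i\qquad\text{and}\qquad(1-1/q)^L\ge1/2.\tag{7}$$
We will arrange the blocks in levels so that the first level free of noise supplies a zero block.

**The levels.** Fix a $(t\times aL)$-matrix $H$ with $He\ne0$ whenever $0<|e|<J$. A random matrix has this property with positive probability, as there are fewer than $n^J\le2^t$ such vectors.

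For $0\le i<J$, level $i$ consists of one block for each sequence in $[t]^{\min\{i,R\}}$. Level 0 is a single block, the *root*. The levels use at most $Jt^R\le L/2$ blocks. The remaining blocks are called *spare*.

Let $e^{(i)}$ be the part of $e$ on level $i$, padded with zeros when multiplied by $H$. Level $i$ is *clean* if $e^{(i)}=0$, and *dirty* otherwise. Let $pos_i(e)\in\{0,\ldots,t\}$ be the position of the first 1 in $He^{(i)}$, or 0 if there is none. A block $\nu$ on level $i$ is *active* if its sequence equals
$$\left(pos_{i-\min\{i,R\}}(e),\ldots,pos_{i-1}(e)\right).$$

Prescribing the position of the first 1 is a system of affine equations. Hence $\nu$ is active if and only if $\sigma_\nu(e)=0$, for an affine map $\sigma_\nu$ which depends only on the levels below $i$. For the root, we take $\sigma_\nu=0$. Every other block on a level has $\sigma_\nu(0)\ne0$.

An active block on a clean level is called *forced*.

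**Lemma 5.1** *If $|e|<J$, the number $F$ of forced blocks satisfies $1\le F\le1+\lfloor|e|/R\rfloor$.*

**Proof of Lemma 5.1:** By the choice of $H$, we have $pos_i(e)\ne0$ if and only if level $i$ is dirty. So level $i$ has exactly one active block if the preceding $\min\{i,R\}$ levels are all dirty, and none otherwise.

As $|e|<J$, a clean level exists, and the first one contains a forced block. Every later clean level with a forced block is immediately preceded by $R$ dirty levels. These groups of $R$ levels are pairwise disjoint, and at most $|e|$ levels are dirty. $\square$

**The selector.** Let $e^*$ be the spare part of $e$, and let $e'$ be the rest. Define $y=A(e)$ by
$$y^{(i)}=G_ie^{(i)}+\big(C_\nu\sigma_\nu(e)\big)_{\nu\text{ on level }i},\qquad y^*=G_*e^*+De'+c.$$
The following choices are made independently.

- $G_0,\ldots,G_{J-1}$ and $G_*$ are uniform invertible matrices, and $D$ is a uniform matrix.
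- For each block $\nu$ on a level $i\ge1$, $C_\nu$ is a uniform matrix with $a$ rows, conditioned on $C_\nu\sigma_\nu(0)\ne0$. For the root, the term $C_\nu\sigma_\nu(e)$ is zero.
- A number $z\in[L]$ is drawn from a distribution $\pi$ specified below, and $c$ is a fixed vector with exactly $z-1$ zero blocks. If there are fewer than $z-1$ spare blocks, we take $c=0$.

The linear part of $A$ is block triangular with invertible diagonal blocks, so $A$ is invertible. If $e=0$ and $z-1\le L/2$, then $\zeta(y)=z$.

For fixed $e\ne0$ and fixed $z$, the vector $y^*$ is independent of the levels. It is uniform if $e'\ne0$, and uniform on all vectors except $c$ otherwise. So it is within distance $q^{-L/2}$ of uniform.

We compare $\zeta(y)$ with an idealized count $Z$. If $0<|e|<J$, let $Z$ be the number of zero blocks after replacing $y^*$ by an independent uniform vector. Otherwise, let $Z=z$. The numbers
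$$\beta_j=\Pr[\,0<|e|<J\text{ and }Z=j\,]$$
do not depend on $\pi$. Forced blocks are zero, so $\beta_0=0$ by Lemma 5.1.

**Lemma 5.2** *For all $j\in[L]$, we have $\beta_j\le p_j$.*

**Proof of Lemma 5.2:** Fix $e$ with $0<|e|<J$. The outputs on different levels are then independent.

On a clean level, the blocks are independent. A block $\nu$ which is not forced equals $C_\nu\sigma_\nu(e)$ with $\sigma_\nu(e)\ne0$. It is nonzero if $\sigma_\nu(e)=\sigma_\nu(0)$. Otherwise, $\sigma_\nu(e)$ and $\sigma_\nu(0)$ are linearly independent, and the block is uniform.

On a dirty level, given the matrices $C_\nu$, the output is uniform on all vectors but one. So the probability of any event exceeds its uniform probability by a factor of at most $(1-1/q)^{-1}$.

By (7), any $i$ prescribed blocks which are not forced are therefore all zero with probability at most $2q^{-i}$. The event $Z=j$ is impossible for $j<F$. For $j\ge F$, we obtain
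$$\Pr[Z=j\mid e]\le2\binom{L-F}{j-F}q^{F-j}\le2\binom{L-1}{j-1}q^{F-j}\le4q^{F-1}p_j,$$
where the last step uses (7) again. Lemma 5.1 now gives
$$\beta_j\le4p_j\sum_{i=1}^{J-1}\rho^i\,q^{\lfloor i/R\rfloor}.$$

If $R=J$, the powers of $q$ equal 1. Otherwise $q^{1/R}\le n^{\delta/6}$, so $\rho q^{1/R}\le n^{-\delta/30}\le1/5$ for large $n$. In both cases, the sum is at most $\sum_{i\ge1}5^{-i}=1/4$. $\square$

Let $\lambda=1-\sum_j\beta_j$. This is the probability that $e=0$ or $|e|\ge J$, so $\lambda\ge1-\rho\ge1/2$. By Lemma 5.2,
$$\pi_j=(p_j-\beta_j)/\lambda$$
defines a probability distribution on $[L]$. With this choice, $\Pr[Z=j]=\beta_j+\lambda\pi_j=p_j$.

Finally, we can couple $\zeta(y)$ and $Z$ so that they differ only in one of three events.

- We have $|e|\ge J$. This has probability at most $\rho^J$.
- We have $z-1>L/2$. This has probability at most $2\sum_{j-1>L/2}p_j\le2\,(4/q)^{L/2}$.
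- The coupling of $y^*$ with a uniform vector fails. This has probability at most $q^{-L/2}$.

Since $4/q\le\rho$ and $L/2\ge J$, the total is at most $4\rho^J=4n^{-\delta J/5}$. Hence $A$ is the required selector. $\square$
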